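# Approximate Inversion of a Covariance Matrix without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the residual $\|\Sigma\widehat\Omega-I\|_{\max}$ of a precision matrix estimator can be when no sparsity is assumed. We consider $n$ observations of a $d$-dimensional elliptical distribution, with $d\ge n\ge C\log d$ and the overall scale of $\Sigma$ fixed. For every positive definite $\Sigma$, the $(k,j)$ entry of the residual can be made of order $\sqrt{\Sigma_{kk}\Omega_{jj}\log d/n}$. This rate is minimax optimal, even over sparse Gaussian models. If $n\ge C\kappa^3\log d$, where $\kappa$ is the condition number of the correlation matrix, a symmetric positive definite estimator attains the rate in polynomial time. Sparse symmetric estimators cannot attain it. For $d\ge CL^2\log^3L$, we construct a correlation matrix with $\kappa\le3$ for which every symmetric matrix with average column $\ell_1$ norm at most $L$ has residual at least of order $1/\log L$, whereas a nonsymmetric one achieves $1/L$. Consequently, for $d\ge Cn\log^3n$, the graphical lasso and the symmetrized CLIME and EPIC estimators, regularized at or above the usual level, have worst-case residual at least of order $1/\log n$.

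## 1 Introduction

Let $X\in\mathbb R^d$ have covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. We observe $n$ independent copies of $X$, where $d\ge n$. We seek a matrix $\widehat\Omega$ that acts as an inverse of the unknown $\Sigma$, in the sense that

$$\|\Sigma\widehat\Omega-I\|_{\max}\tag{1.1}$$

is small. We do not assume that $\Omega$ is sparse.

Most existing estimators are designed for sparse $\Omega$. With $S$ the sample covariance matrix, the graphical lasso (GLASSO; Yuan and Lin, 2007; Friedman et al., 2008) minimizes $-\log\det G+\operatorname{tr}(SG)+\lambda\sum_{k,j}|G_{kj}|$. CLIME (Cai et al., 2011) obtains its $j$th column by minimizing $\|g\|_1$ subject to $\|Sg-e_j\|_\infty\le\lambda$. For elliptical data, the EPIC estimator of Zhao and Liu (2013) takes a rank-based correlation estimate $\widehat Z$ and solves

$$\min_{g,\tau}\ \|g\|_1+c\tau\quad\text{s.t.}\quad\|\widehat Zg-e_j\|_\infty\le\lambda\tau,\quad\|g\|_1\le\tau,\tag{1.2}$$

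so that each column receives its own level of regularization. CLIME and EPIC then symmetrize, keeping the smaller in magnitude of each pair of entries.

Zhao and Liu choose $\lambda$ in their experiments by minimizing a held-out version of (1.1), but they do not analyze this loss. The standard argument bounds it by $C\|\Omega\|_1\sqrt{\log d/n}$ before symmetrization. Without sparsity this says little, because $\|\Omega\|_1$ can be of order $\sqrt d$ for well-conditioned $\Sigma$. The sharper theory developed since also assumes exact or approximate sparsity (Sun and Zhang, 2013; Cai et al., 2016; Barber and Kolar, 2018). Without such structure, even one entry of $\Omega$ cannot be estimated consistently when $d$ is large (Ren et al., 2015). This leaves a basic question: *does the validation loss (1.1) need sparsity at all?*

We show that it does not. Write $\delta=\sqrt{\log d/n}$. For elliptical distributions whose correlation matrix has eigenvalues in $[1/2,3/2]$, we obtain the following worst-case residuals on the correlation scale.

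| Estimator | Residual | Statement |
|---|---|---|
| EPIC before symmetrization, $\lambda$ a large multiple of $\delta$ | $\asymp\sqrt\delta$ | Proposition 5.1 |
| GLASSO, symmetrized CLIME or EPIC, for $\lambda\ge C\delta$ and $d\ge Cn\log^3n$ | $\gtrsim1/\log n$ | Corollary 5.3 |
| The positive definite estimator of Section 3 | $\lesssim\delta$ | Theorem 4.3 |
| Any estimator | $\gtrsim\delta$ | Theorem 4.4 |

Our main contributions are the positive definite estimator and the obstruction behind the second row. We also give a nonsymmetric estimator that is optimal with no eigenvalue condition.

The closest result without sparsity is that of Javanmard and Montanari (2014). They make the *in-sample* residual $\|S\widehat\Omega-I\|_{\max}$ of order $\delta$, which does not control (1.1). For Gaussian designs, the degrees-of-freedom corrections of Bellec and Zhang (2023) relate the sample and population gradients of a single penalized regression.

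Our method builds on online learning. For one column, a small residual is a form of multiaccuracy (Hébert-Johnson et al., 2018). For bounded data and unrestricted predictors, multiaccuracy at rate $\delta$ follows by combining multiplicative weights with a minimax step (Blackwell, 1956; Lee et al., 2022; Noarov et al., 2023). We use this scheme, together with second-order updates (Cesa-Bianchi et al., 2007; Catoni, 2012) and a grid of step sizes (Koolen and van Erven, 2015). Our nonsymmetric rule is a variant of exponentiated gradient (Kivinen and Warmuth, 1997). Chaturvedi and Scarlett (2020) applied multiplicative weights to Gaussian graphical models under an $\ell_1$ bound. What we add is a game between a precision matrix and a covariance matrix, which couples the columns and controls the variance of each.

## 2 Background

We write $G_{*j}$ for the $j$th column of a matrix $G$, and

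$$\|G\|_{\max}=\max_{k,j}|G_{kj}|,\qquad\|G\|_1=\max_j\|G_{*j}\|_1,\qquad\|G\|_{1,1}=\sum_{k,j}|G_{kj}|.$$

The letter $C$ denotes a universal constant whose value may change between occurrences.

**Definition 2.1.** *A random vector $X\in\mathbb R^d$, $d\ge2$, is elliptical with scatter matrix $\Sigma\succ0$ if $X\overset d=\mu+\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$.*

Both $\mu$ and the law of $\xi$ are unknown, and no moments are required. The distribution determines $\Sigma$ up to a scalar, which we fix by $\Sigma_{11}=1$. When the covariance matrix exists, it is a multiple of $\Sigma$.

Write $\Sigma=\Theta Z\Theta$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$ and $Z$ is a correlation matrix. Let $\Gamma=Z^{-1}$, and let $\kappa$ be the condition number of $Z$. We use the following version of (1.1), which does not depend on the units of the coordinates:

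$$\mathcal L(\widehat\Omega)=\max_{k,j}\frac{|(\Sigma\widehat\Omega-I)_{kj}|}{\sqrt{\Sigma_{kk}\Omega_{jj}}}.$$

When $\Sigma=Z$, this measures the residual of column $j$ in units of $\sqrt{\Gamma_{jj}}$.

## 3 Method

The method standardizes the coordinates, generates a sequence of candidate inverses, and averages them. Each candidate is tested on fresh observations. Throughout, $B\ge7$ is a universal constant fixed in Appendix B.

### 3.1 Scale and Residual Estimation

Let $T=\lfloor n/16\rfloor$ and $y_i=x_{2i}-x_{2i-1}$ for $i\le8T$. Define $\widehat\Theta=\operatorname{diag}(\widehat\theta_k)$ by

$$\log\widehat\theta_k=\frac1T\sum_{i=1}^T\log\left|\frac{y_{ik}}{y_{i1}}\right|.$$

Split the remaining vectors $\widetilde y_i=\widehat\Theta^{-1}y_i$ into $T$ batches of seven. Their scatter matrix is $V=\widehat\Theta^{-1}\Sigma\widehat\Theta^{-1}$. We test the $t$th candidate $G_t$ by computing

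$$\widehat m_{t,kj}=\operatorname*{median}_{i\in\text{batch }t}\ \frac{\widetilde y_i^\top(G_t)_{*j}}{\widetilde y_{ik}}.$$

These ratios are Cauchy variables whatever the law of $\xi$, and their median is unbiased for $(VG_t)_{kj}/V_{kk}$.

### 3.2 Calibrated Candidates

Let $\mathcal H=\{2^{-i}\delta:0\le i\le\lceil\log_2(1/\delta)\rceil\}$. A *run* keeps a weight $w_t(k,j,\eta)$ for each entry $(k,j)$ and each signed step size $\eta$ in a specified subset of $\pm\mathcal H$. The weights start at $w_1=1$ and follow $w_{t+1}=w_tF_t$, where

$$F_t(k,j,\eta)=1+\eta(\widehat m_{t,kj}-I_{kj})+2\eta^2\widehat m_{t,kj}^2-B\eta^2(G_t)_{jj}.\tag{3.1}$$

A weight therefore grows when the residual at $(k,j)$ keeps the sign of $\eta$. With $\Lambda_t$ the total weight, define the payoff

$$\Phi_t(G,A)=\frac1{\Lambda_t}\sum_{k,j,\eta}w_t(k,j,\eta)\Big[\eta(AG-I)_{kj}+B\eta^2\big((G^\top AG)_{jj}-G_{jj}\big)\Big].$$

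We need $\Phi_t(G_t,V)\le\delta^2$ without knowing $V$. We give two rules.

**Symmetric rule.** Make one run, using all $\eta\in\pm\mathcal H$. Let

$$R=(B\delta)^{-2/3},\qquad\mathcal K=\{A=A^\top:R^{-1}I\preceq A\preceq RI\}.$$

Choose $G_t\in\mathcal K$ such that

$$\max_{A\in\mathcal K}\Phi_t(G_t,A)\le\delta^2.\tag{3.2}$$

Such a matrix exists. The payoff is convex in $G$ and affine in $A$, and $\mathcal K$ is compact, convex and closed under inversion. The minimax theorem gives

$$\min_{G\in\mathcal K}\max_{A\in\mathcal K}\Phi_t(G,A)=\max_{A\in\mathcal K}\min_{G\in\mathcal K}\Phi_t(G,A)\le\max_{A\in\mathcal K}\Phi_t(A^{-1},A)=0.$$

**Column rule.** Make a separate run for each $h\in\mathcal H$, using $\eta\in\{-h,h\}$ and

$$(G_t)_{kj}=\frac{w_t(k,j,-h)-w_t(k,j,h)}{Bh\,\omega_{t,j}},\qquad\omega_{t,j}=\sum_{l,\eta}w_t(l,j,\eta).\tag{3.3}$$

For $g=(G_t)_{*j}$, this says that $\sum_{k,\eta}w_t(k,j,\eta)\,\eta\,e_k=-Bh^2\omega_{t,j}\,g$. The two terms that column $j$ contributes to $\Lambda_t\Phi_t$ are then $\mp Bh^2\omega_{t,j}\,g^\top(Ag-e_j)$. Hence $\Phi_t(G_t,A)=0$ for every $A$.

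### 3.3 The Final Estimators

Each run returns the average $\overline G=T^{-1}\sum_{t\le T}G_t$. The symmetric rule gives the positive definite estimator

$$\widehat\Omega^{\rm sym}=\widehat\Theta^{-1}\overline G\,\widehat\Theta^{-1}.$$

Under the column rule, we take column $j$ from the run that minimizes

$$u_j(h)=h|\overline G_{jj}|+\delta^2/h.\tag{3.4}$$

Rescaling the assembled matrix in the same way gives $\widehat\Omega^{\rm col}$. Thus the diagonal entry calibrates the column, a role that the $\ell_1$ norm plays in (1.2).

**Remark 3.1.** The column rule takes $O(nd^2\log n)$ operations. For the symmetric rule, the maximizer in (3.2) comes from one eigendecomposition: it has eigenvalue $R$ on the positive eigenspace of the symmetrized coefficient of $A$, and $1/R$ elsewhere. The subgradients, the diameter of $\mathcal K$ and $\delta^{-2}$ are polynomially bounded. Projected subgradient descent therefore finds $G_t$ in a number of steps polynomial in $n$ and $d$. Neither rule uses an unknown quantity.

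## 4 Statistical Properties

We use the following conditions, where $C_*$ is a sufficiently large universal constant.

(A.1) $X$ is elliptical with scatter matrix $\Sigma\succ0$ and $\Sigma_{11}=1$.

(A.2) $d\ge n\ge C_*\log d$.

(A.3) $n\ge8B^2\kappa^3\log d$.

Only the symmetric rule needs (A.3). Two lemmas lead to the main theorem, and all proofs are in the appendices. Let $\mathbb E_t$ denote expectation given $\widehat\Theta$ and the batches before the $t$th.

**Lemma 4.1.** *Under (A.1) and (A.2), with probability at least $1-d^{-3}$,*

$$\max_k|1/V_{kk}-1|\le C\delta\le1/2.\tag{4.1}$$

*On this event, with $q=(G_t^\top VG_t)_{jj}$ and universal constants $v_0\in(0,1)$ and $C_0$,*

$$\mathbb E_t\widehat m_{t,kj}=\frac{(VG_t)_{kj}}{V_{kk}},\qquad v_0q\le\mathbb E_t\widehat m_{t,kj}^2\le3q,\qquad\mathbb E_t|\widehat m_{t,kj}|^3\le C_0q^{3/2}.$$

**Lemma 4.2.** *Fix one of the two rules. Assume (A.1) and (A.2), and also (A.3) for the symmetric rule. With probability at least $1-2d^{-3}$, (4.1) holds and*

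$$h\,\|V\overline G_{*j}-e_j\|_\infty+\frac{v_0}4h^2(\overline G^\top V\overline G)_{jj}\le Bh^2\overline G_{jj}+C\delta^2\tag{4.2}$$

*for every run, every step size $h>0$ used in that run, and every $j$.*

**Theorem 4.3.** *Under (A.1) and (A.2), with probability at least $1-2d^{-3}$, the estimator $\widehat\Omega=\widehat\Omega^{\rm col}$ satisfies*

$$\mathcal L(\widehat\Omega)\le C\sqrt{\frac{\log d}n}\qquad\text{and}\qquad(\widehat\Omega^\top\Sigma\widehat\Omega)_{jj}\le C\,\Omega_{jj}\ \text{ for all }j.$$

*If (A.3) also holds, the same is true of the symmetric positive definite estimator $\widehat\Omega^{\rm sym}$.*

The constant does not depend on $\kappa$. The next theorem shows that both the rate and the factor $\sqrt{\Omega_{jj}}$ are sharp, and that sparsity does not improve them.

**Theorem 4.4.** *Assume (A.2), and let $2\le\gamma\le n/\log d$. For every estimator $\widehat\Omega$ there is a correlation matrix $Z$ with $\Gamma_{11}=\gamma$, and with at most three nonzero entries in each column of $\Gamma$, such that under $N(0,Z)$*

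$$\mathbb P\left(\|Z\widehat\Omega_{*1}-e_1\|_\infty\ge\frac18\sqrt{\frac{\gamma\log d}n}\right)\ge\frac12.$$

*The same holds for $\gamma=4/3$, and then $Z$ has eigenvalues in $[1/2,3/2]$.*

**Remark 4.5.** Since $\widehat\Omega-\Omega=\Omega(\Sigma\widehat\Omega-I)$, Theorem 4.3 gives

$$\theta_k\theta_j\,|\widehat\Omega_{kj}-\Omega_{kj}|\le C\delta\,\|\Gamma_{*k}\|_1\sqrt{\Gamma_{jj}}.$$

This implies the max norm rate of Zhao and Liu (2013). It needs an $\ell_1$ bound on only one of the two columns.

**Remark 4.6.** Suppose the covariance matrix $\sigma^2\Sigma$ exists and $\widehat\sigma^2$ estimates $\sigma^2=\operatorname{Var}(X_1)$. Put $r=\sigma^2/\widehat\sigma^2$. As an inverse of $\sigma^2\Sigma$, the matrix $\widehat\Omega/\widehat\sigma^2$ has loss at most $r\mathcal L(\widehat\Omega)+|r-1|$, because $\Sigma_{jj}\Omega_{jj}\ge1$. Moments are thus needed for one scalar only. Under bounded kurtosis, the sample variance gives $|r-1|=O_P(n^{-1/2})$.

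## 5 Comparison with Sparse Estimators

We first consider EPIC before symmetrization. Its residual tends to zero without sparsity, but at the square root of the optimal rate.

**Proposition 5.1.** *Let $\widehat\Gamma_{*j}$ solve (1.2) with $c>0$ and $0<\lambda\le1$.*

*(i) For every correlation matrix $Z\succ0$, if $\|\widehat Z-Z\|_{\max}\le\lambda$, then $\|Z\widehat\Gamma_{*j}-e_j\|_\infty\le(2+1/c)\sqrt{\lambda\Gamma_{jj}}$.*

*(ii) If $d>1/\lambda$, there is a correlation matrix $Z$ with eigenvalues in $[1/2,3/2]$ such that $\|\widehat Z-Z\|_{\max}\le\lambda/2$ implies $\|Z\widehat\Gamma_{*1}-e_1\|_\infty\ge\sqrt\lambda/8$.*

The transformed Kendall's tau matrix meets both hypotheses with high probability when $\lambda$ is a large multiple of $\delta$ (Zhao and Liu, 2013, Lemma 4.1).

Symmetry is much more costly, for a reason that involves no sampling error.

**Theorem 5.2.** *Let $L\ge2$ and $d\ge CL^2\log^3L$. There is a $d\times d$ correlation matrix $Z$ with eigenvalues in $[1/2,3/2]$ that has the following properties.*

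*(i) Every symmetric $G$ with $\|G\|_{1,1}\le Ld$, or with at most $Ld/4$ nonzero entries, satisfies*

$$\|ZG-I\|_{\max}\ge\frac1{C\log L}.$$

*(ii) Some $G$ with $\|G\|_1\le L$ satisfies $\|ZG-I\|_{\max}\le1/(2L)$.*

A symmetric approximate inverse must nearly commute with $Z$. In our construction, this forces a large, sparse block of $G$ to propagate through the stages of the fast Walsh–Hadamard transform. Each stage loses an amount proportional to the residual. After $O(\log L)$ stages, the block is too spread out to fit within the $\ell_1$ budget.

**Corollary 5.3.** *Assume (A.2) and $d\ge Cn\log^3n$. There is a model $N(0,Z)$, with the eigenvalues of $Z$ in $[1/2,3/2]$, in which $\|Z\widehat\Omega-I\|_{\max}\ge1/(C\log n)$ for each of the following estimators:*

1. *GLASSO, for every sample and every $\lambda\ge n^{-1/2}$.*
2. *Symmetrized EPIC, for every $c>0$ and $\lambda\ge n^{-1/2}$, whenever its estimated standard deviations are all at least $1/2$.*
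3. *Symmetrized CLIME, simultaneously for all $\lambda\ge C\delta$, with probability at least $1-d^{-3}$.*

For $d=n^2$, the residual of $\widehat\Omega^{\rm sym}$ in this model is $O_P(\sqrt{\log n/n})$.

**Remark 5.4.** We do not know whether (A.3) can be removed for symmetric estimators, or whether $1/\log L$ is the exact order in Theorem 5.2(i). We have not optimized the constants or studied the estimators numerically.

## Appendix A: Proof of Lemma 4.1

The vector $\Sigma^{-1/2}y_i$ is spherically symmetric and almost surely nonzero, so its direction is uniform. The method is unchanged if each $y_i$ is multiplied by a positive scalar. We may therefore assume that the $y_i$ are independent $N(0,\Sigma)$ vectors.

Then $\log|y_{ik}/y_{i1}|-\log\theta_k$ is a difference of two variables, each distributed as $\log|N(0,1)|$. It has mean zero and universally bounded subexponential norm. Bernstein's inequality and a union bound give $\max_k|\log(\widehat\theta_k/\theta_k)|\le C\delta$ with probability at least $1-d^{-3}$. Since $V_{kk}=\theta_k^2/\widehat\theta_k^2$, this proves (4.1). In particular, $V_{kk}\in[2/3,2]$.

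Let $g=(G_t)_{*j}$. Regressing $g^\top\widetilde y_i$ on $\widetilde y_{ik}$ shows that their ratio is Cauchy with location $a=(Vg)_k/V_{kk}$ and scale $s\ge0$, where $a^2+s^2=q/V_{kk}$. Hence $\widehat m_{t,kj}$ is distributed as $a+s\zeta$, where $\zeta$ is the median of seven standard Cauchy variables.

We can write $\zeta=-\cot(\pi u)$, where $u$ has density $140u^3(1-u)^3$ on $(0,1)$. From $\sin(\pi u)\ge\pi u(1-u)$ we get

$$\mathbb E(1+\zeta^2)\le\frac{140}{6\pi^2}<3,\qquad\mathbb E|\zeta|^3\le\frac{140}{\pi^3}.$$

By symmetry $\mathbb E\zeta=0$, so $\mathbb E_t\widehat m_{t,kj}^2=a^2+s^2\mathbb E\zeta^2$. The three claims follow with $v_0=\frac12\min(1,\mathbb E\zeta^2)$. ∎

## Appendix B: Proof of Lemma 4.2

Condition on a value of $\widehat\Theta$ satisfying (4.1). We take $C_*\ge B^2$, so that $B\delta\le1$.

**Step 1: properties of the candidates.** For every $t$, $j$ and every $\eta$ used in the run, we claim that

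$$\Phi_t(G_t,V)\le\delta^2,\qquad\eta^2(G_t^\top VG_t)_{jj}\le2/B^2,\qquad|\eta(G_t)_{jj}|\le1/B.\tag{B.1}$$

For the column rule, $\Phi_t(G_t,V)=0$. The other two bounds follow from $\|(G_t)_{*j}\|_1\le1/(Bh)$ and $\|V\|_{\max}\le2$.

For the symmetric rule, (A.3) says that $\kappa\le R/2$. The eigenvalues of $Z$ average to one, so they lie in $[2/R,R/2]$. Since $V_{kk}\in[2/3,2]$, we have $V\in\mathcal K$, and (3.2) gives the first bound. The other two follow from $\delta^2R^3=B^{-2}$ and $\delta R=(B\delta)^{1/3}/B$.

Now fix $t$ and $(k,j,\eta)$, and abbreviate

$$G=G_t,\quad r=(VG-I)_{kj},\quad q=(G^\top VG)_{jj},\quad y=\eta\widehat m_{t,kj},\quad b=\eta I_{kj}+B\eta^2G_{jj}.$$

Then $F_t=1+y+2y^2-b$ and $|b|\le2\delta\le1/2$. Thus $F_t\ge3/8$, and by induction all weights are positive.

By Cauchy–Schwarz, $|(VG)_{kj}|\le\sqrt{2q}$. Lemma 4.1 therefore gives

$$|\mathbb E_ty-\eta(VG)_{kj}|\le C\delta\sqrt{\eta^2q}\le\frac{v_0}8\eta^2q+C\delta^2.\tag{B.2}$$

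**Step 2: the total weight grows slowly.** By (B.2) and $\mathbb E_ty^2\le3\eta^2q$,

$$\mathbb E_tF_t\le1+\eta r+7\eta^2q-B\eta^2G_{jj}+C\delta^2.$$

Summing against the weights and using $B\ge7$, we obtain

$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t\big(1+\Phi_t(G_t,V)+C\delta^2\big)\le\Lambda_te^{C\delta^2}.$$

All runs of a rule together contain $2d^2|\mathcal H|\le2d^3$ triples. Hence every triple satisfies

$$\mathbb E\,w_{T+1}(k,j,\eta)\le2d^3e^{CT\delta^2}.\tag{B.3}$$

**Step 3: a persistent residual produces a large weight.** There is a universal $C_1$, not depending on $B$, such that for all $y\in\mathbb R$ and $|b|\le1/2$,

$$\frac1{1+y+2y^2-b}\le1-y+b-\frac{y^2}2+C_1|y|^3+C_1b^2.\tag{B.4}$$

For $|y|>1$, this holds with $C_1$ large because the left side is at most $8/3$. For $|y|\le1$, put $x=y-b+2y^2$. Then

$$\frac1{1+x}=1-x+x^2-\frac{x^3}{1+x}=1-y+b-2y^2+(y-b)^2+O(|y|^3+|b|^3),$$

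and $(y-b)^2\le\frac32y^2+3b^2$ gives (B.4).

We now fix $B=\max(7,\,8\sqrt2\,C_0C_1/v_0)$. Lemma 4.1 and (B.1) give $C_1\mathbb E_t|y|^3\le(v_0/8)\eta^2q$. Take expectations in (B.4), and use (B.2) and $\mathbb E_ty^2\ge v_0\eta^2q$. This yields

$$\mathbb E_tF_t^{-1}\le1-D_t+C\delta^2\le e^{-D_t+C\delta^2},\qquad D_t=\eta r+\frac{v_0}4\eta^2q-B\eta^2G_{jj}.$$

Since $D_t$ is determined before batch $t$ is read, iteration gives

$$\mathbb E\left[\frac{\exp\big(\sum_{t\le T}D_t\big)}{w_{T+1}(k,j,\eta)}\right]\le e^{CT\delta^2}.\tag{B.5}$$

**Step 4: averaging.** Apply Markov's inequality with factor $4d^6$ to (B.3) and (B.5), for every triple. The total failure probability is at most $d^{-3}$. Multiplying the two resulting bounds gives

$$\sum_{t\le T}D_t\le CT\delta^2+C\log d\le CT\delta^2.$$

Each $D_t$ is the same convex function evaluated at $G_t$. By Jensen's inequality, its value at $\overline G$ is at most $C\delta^2$. Maximizing over $k$ and $\eta\in\{-h,h\}$ proves (4.2). ∎

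## Appendix C: Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Work on the event of Lemma 4.2. Fix $j$ and put $P=(V^{-1})_{jj}$, so that $P\ge1/V_{jj}\ge1/2$. For a given run, write

$$\rho=\|V\overline G_{*j}-e_j\|_\infty,\qquad\bar q=(\overline G^\top V\overline G)_{jj}.$$

Define $u_j(h)$ by (3.4) under either rule. Cauchy–Schwarz gives $|\overline G_{jj}|\le\sqrt{P\bar q}$, so $B|\overline G_{jj}|\le(v_0/8)\bar q+CP$. From (4.2) we get

$$\rho\le Cu_j(h),\qquad\bar q\le C\big(P+\delta^2/h^2\big).\tag{C.1}$$

The second bound and $|\overline G_{jj}|\le\sqrt{P\bar q}$ imply $u_j(h)\le C(hP+\delta^2/h)$.

If $P\le\delta^{-2}$, some $h\in\mathcal H$ is within a factor of two of $\delta/\sqrt P$, and it gives $u_j(h)\le C\delta\sqrt P$. If $P>\delta^{-2}$, take the smallest $h\in\mathcal H$, which exceeds $\delta^2/2$. Then (B.1) gives $u_j(h)\le1/B+2\le3\delta\sqrt P$.

In both cases the minimizer $\widehat h$ satisfies $\delta^2/\widehat h\le u_j(\widehat h)\le C\delta\sqrt P$. Applying (C.1) at $\widehat h$ gives $\rho\le C\delta\sqrt P$ and $\bar q\le CP$.

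Finally, any $\widehat\Omega=\widehat\Theta^{-1}G\widehat\Theta^{-1}$ satisfies

$$\frac{(\Sigma\widehat\Omega-I)_{kj}}{\sqrt{\Sigma_{kk}\Omega_{jj}}}=\frac{(VG-I)_{kj}}{\sqrt{V_{kk}P}},\qquad\frac{(\widehat\Omega^\top\Sigma\widehat\Omega)_{jj}}{\Omega_{jj}}=\frac{(G^\top VG)_{jj}}P.$$

Since $V_{kk}\ge2/3$, both claims follow. ∎

**Proof of Theorem 4.4.** Let $a=\delta/2$ and $\beta=\sqrt{1-(1+a^2)/\gamma}$. Let $X_2,\dots,X_d,\epsilon$ be independent standard normal variables. For $l=3,\dots,d$, define model $l$ by

$$X_1=\beta X_2+\gamma^{-1/2}(aX_l+\epsilon).$$

Its covariance $Z^{(l)}$ is a correlation matrix with eigenvalues $1$ and $1\pm\sqrt{1-1/\gamma}$. Its inverse differs from the identity only on the coordinates $\{1,2,l\}$, and

$$\Gamma^{(l)}_{*1}=\gamma\big(e_1-\beta e_2-a\gamma^{-1/2}e_l\big).$$

In particular, $\|\Gamma^{(l)}_{*1}\|_1\le3\gamma$.

Put $\rho=a\sqrt\gamma/4\le1/8$. Suppose that a vector $g$ has residual below $\rho$ in two models $l\ne l'$. Then

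$$|g_1-\gamma|=\big|(\Gamma_{*1}^{(l)})^\top(Z^{(l)}g-e_1)\big|\le3\gamma/8,$$

so $g_1\ge\gamma/2$. The $l$th coordinate of $(Z^{(l)}-Z^{(l')})g$ is then $a\gamma^{-1/2}g_1\ge2\rho$, a contradiction. Thus a residual below $\rho$ identifies the model.

The Kullback–Leibler divergence between samples from any two models is $na^2=(\log d)/4$. By Fano's inequality, identification fails in some model with probability at least

$$1-\frac{(\log d)/4+\log2}{\log(d-2)}\ge\frac12,$$

since (A.2) makes $d$ large. ∎

## Appendix D: Proofs for Section 5

We use a standard property of the lasso.

**Lemma D.1.** *For $A\succeq0$, $x\in\mathbb R^d$ and $t>0$, some $g$ satisfies $\|A(g-x)\|_\infty\le t$ and $\|g\|_1\le x^\top Ax/(4t)$.*

*Proof.* Let $g$ minimize $\frac12(g-x)^\top A(g-x)+t\|g\|_1$. The optimality conditions give the first bound, and also $t\|g\|_1=g^\top A(x-g)\le x^\top Ax/4$. ∎

**Proof of Proposition 5.1.** Write $(\widehat g,\widehat\tau)$ for the solution of (1.2).

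(i) Let $\tau=\sqrt{\Gamma_{jj}/\lambda}$. Apply Lemma D.1 with $A=Z$, $x=\Gamma_{*j}$ and $t=\lambda\tau/2$. The resulting $g$ has $\|g\|_1\le\tau/2$ and $\|\widehat Zg-e_j\|_\infty\le\lambda\tau$. Thus $(g,\tau)$ is feasible, and $c\widehat\tau\le(c+1/2)\tau$. Hence

$$\|Z\widehat g-e_j\|_\infty\le2\lambda\widehat\tau\le(2+1/c)\lambda\tau.$$

(ii) Let $m=\lfloor1/\lambda\rfloor$ and $a=1/(2\sqrt m)$. Let $Z$ equal the identity except for $Z_{1l}=Z_{l1}=a$, $2\le l\le m+1$. Its eigenvalues lie in $[1/2,3/2]$. Put $r=Z\widehat g-e_1$ and $\rho=\|r\|_\infty$.

The first constraint in (1.2) is active, since otherwise $(\widehat g,\widehat\tau)$ could be scaled down. Therefore

$$\rho\ge\lambda\widehat\tau-\tfrac\lambda2\|\widehat g\|_1\ge\tfrac\lambda2\|\widehat g\|_1.$$

If $\rho>a/4$, then $\rho\ge\sqrt\lambda/8$. Otherwise,

$$\tfrac34\widehat g_1-1=r_1-a\sum_{l=2}^{m+1}r_l\ge-\tfrac3{16},$$

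so $\widehat g_1\ge1$. Then $|\widehat g_l|=|r_l-a\widehat g_1|\ge3a/4$ for $2\le l\le m+1$. This gives $\rho\ge3\lambda\sqrt m/16\ge\sqrt\lambda/8$, because $m\ge1/(2\lambda)$. ∎

**Proof of Theorem 5.2.** Part (ii) holds for any $Z\succeq I/2$, by Lemma D.1 with $A=Z$, $x=\Gamma_{*j}$ and $t=1/(2L)$. We prove (i).

*Step 1: construction.* Let $p$ be the smallest positive integer with $2^{p/2}\ge16(p+1)L$. Put $m=2^p$ and $d_0=2(p+1)m$. By minimality, $p\le C\log L$ and $d_0\le CL^2\log^3L$.

For $a=0,\dots,p$, define the $m\times m$ orthogonal matrices

$$H_a=H^{\otimes a}\otimes I_{2^{p-a}},\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Each row of $H_aH_b^\top$ has $2^{|a-b|}$ nonzero entries, all of modulus $2^{-|a-b|/2}$.

Let $Q=\operatorname{diag}(H_0,\dots,H_p,I_m,\dots,I_m)$, with $p+1$ identity blocks. In each half, call the blocks *levels* $0,\dots,p$. For a square matrix $A$ of order $2(p+1)$, define its lift

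$$A^\uparrow=Q(A\otimes I_m)Q^\top.$$

Lifting preserves products, transposes and the set of eigenvalues, and it multiplies traces by $m$.

Let $N$ be the shift on $\{0,\dots,p\}$, with $N_{a,a+1}=1$. Put $M=\frac14I+\frac18(N+N^\top)$ and $K=N-N^\top$. Define

$$Z_0=\begin{pmatrix}I&M\\M&I\end{pmatrix}^{\uparrow},\qquad W=\begin{pmatrix}K&0\\0&K\end{pmatrix}^{\uparrow},\qquad J_a=\begin{pmatrix}0&e_ae_a^\top\\e_ae_a^\top&0\end{pmatrix}^{\uparrow}.$$

The absolute row sums of $M$ are at most $1/2$. Hence $Z_0$ is a correlation matrix with eigenvalues in $[1/2,3/2]$. Also,

$$\|W\|_{1,1}=2(\sqrt2+1)pm\le5pm,\qquad\|J_p\|_{\max}=m^{-1/2}.$$

The matrix $J_0$ has $2m$ nonzero entries, all equal to one and all in rows and columns of level $0$. Finally, $MK-KM=\frac14(N^\top N-NN^\top)=\frac14(e_pe_p^\top-e_0e_0^\top)$, so

$$Z_0W-WZ_0=\tfrac14(J_p-J_0).\tag{D.1}$$

*Step 2: symmetry links level $0$ to level $p$.* Let $G$ be a symmetric $d_0\times d_0$ matrix with $\|G\|_{1,1}\le2Ld_0$. Put $E=Z_0G-I$ and $\varepsilon=\|E\|_{\max}$. Symmetry gives $GZ_0-Z_0G=E^\top-E$. By (D.1),

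$$|\operatorname{tr}(J_pG)-\operatorname{tr}(J_0G)|=4\,\big|\operatorname{tr}\big(W(E^\top-E)\big)\big|\le40pm\varepsilon.\tag{D.2}$$

*Step 3: the trace at level $0$ is large.* Expand $Z_0^{-1}=\sum_{i\ge0}(I-Z_0)^i$. Before lifting, the off-diagonal blocks of this sum equal $-(M+M^3+\cdots)$. Since $M$ has nonnegative entries and $M_{00}=1/4$, we get $\operatorname{tr}(J_0Z_0^{-1})\le-m/2$.

Before lifting, a level $0$ row of the $i$th term has $\ell_1$ norm at most $2^{-i}$ and is supported on levels at most $i$. Lifting multiplies this norm by at most $2^{i/2}$. Every level $0$ row of $Z_0^{-1}$ therefore has $\ell_1$ norm at most $\sum_{i\ge0}2^{-i/2}<4$. Since $G=Z_0^{-1}+Z_0^{-1}E$,

$$\operatorname{tr}(J_0G)\le-m/2+8m\varepsilon.\tag{D.3}$$

*Step 4: the trace at level $p$ is small.* By the choice of $p$,

$$|\operatorname{tr}(J_pG)|\le m^{-1/2}\cdot2Ld_0=4(p+1)L\sqrt m\le m/4.$$

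Combining this with (D.2) and (D.3) gives $\varepsilon\ge1/(160p+32)$.

*Step 5: general $d$.* Let $Z$ be block diagonal, with $\lfloor d/d_0\rfloor\ge d/(2d_0)$ copies of $Z_0$ and an identity block on the remaining coordinates. Suppose $G$ is symmetric and $\|G\|_{1,1}\le Ld$. For some copy, the corresponding diagonal block $G'$ has $\|G'\|_{1,1}\le2Ld_0$. The same block of $ZG-I$ is $Z_0G'-I$, so Steps 2–4 give the bound.

Suppose instead that $G$ has at most $Ld/4$ nonzero entries. We may assume $\|ZG-I\|_{\max}\le1$. A column $g$ with $s$ nonzero entries then satisfies

$$\|g\|_1^2\le s\|g\|_2^2\le2s\,g^\top Zg\le4s\|g\|_1.$$

Hence $\|G\|_{1,1}\le Ld$, and the previous case applies. ∎

**Proof of Corollary 5.3.** Take $L=4\sqrt n$ in Theorem 5.2. It suffices to show that $\|\widehat\Omega\|_{1,1}\le4d/\lambda$. Symmetrization does not increase this norm.

For GLASSO, differentiate the objective along $t\widehat\Omega$ at $t=1$. This gives $\operatorname{tr}(S\widehat\Omega)+\lambda\|\widehat\Omega\|_{1,1}=d$, and the trace is nonnegative.

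For EPIC, the pair $(0,1/\lambda)$ is feasible in (1.2), so every column has $\ell_1$ norm at most $1/\lambda$. Rescaling by the estimated standard deviations multiplies each entry by at most four.

For CLIME, Bernstein's inequality and $\Gamma_{jj}\le2$ show that, with probability at least $1-d^{-3}$, we have $\|S\Gamma-I\|_{\max}\le C\delta/2\le\lambda/2$ and $\max_j(\Gamma S\Gamma)_{jj}\le4$. Lemma D.1 with $A=S$, $x=\Gamma_{*j}$ and $t=\lambda/2$ then gives a feasible column of $\ell_1$ norm at most $2/\lambda$. ∎
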